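# Supermodularity of the Convergence Error Bound in Multi-Agent Systems: A Power Series Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transient error of a linear leader-follower network depends on which agents serve as leaders. Clark, Alomair, Bushnell, and Poovendran bounded this error independently of the initial state, up to its norm, and showed that their bound is a supermodular function of the leader set. Their proof combines a random walk, a comparison of events for different leader sets, and a composition rule for supermodular functions. We give a proof that consists of one matrix identity and the chain rule. The bound is a sum of $p$-th powers of power series with nonnegative coefficients, evaluated at the indicator vector of the followers. The gain from an added leader is therefore the integral of a monotone function. The proof applies to all directed networks with nonnegative weights, all times, and all real $p\ge 1$. It also gives the corresponding theorem for a fixed leader set in a network whose topology switches at random, finitely often, according to a law that does not depend on the leaders.

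## I. Introduction

Many multi-agent systems are steered through a few leader agents. The leaders hold their states fixed, and every other agent moves toward a weighted average of its neighbors. In a strongly connected network, the followers approach the convex hull of the leader states. Their distance from that hull at a finite time is called the convergence error, and it can be reduced by choosing the leaders well.

Clark, Alomair, Bushnell, and Poovendran [1] introduced a function $\hat f_t(S)$ of the leader set $S$ that controls the $l^p$ convergence error at time $t$. Their main theorem [1, Theorem 3] states that $\hat f_t$ is supermodular: the more leaders are already present, the less an additional one helps. They extended this to time-varying networks in [1, Theorem 6]. Together with monotonicity, supermodularity allows the classical analysis of greedy selection [2] to be applied.

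In this paper, we give a shorter proof of both theorems. We attach to each agent a variable that equals $1$ if the agent is a follower and $0$ if it is a leader, and we differentiate with respect to that variable. For arbitrary nonnegative weights and every real $p\ge1$, our contributions are the following:

- We write $\hat f_t$ as a sum of $p$-th powers of power series in these variables. The coefficients are nonnegative and do not depend on $S$.
- We obtain monotonicity and supermodularity in static networks from a single formula for the marginal gain. No random walk and no result about supermodular functions is used.
- We treat a fixed leader set under random, piecewise constant topologies by multiplying the series. The law of the topology is assumed not to depend on $S$.

Section II reviews earlier work, and Section III fixes the model and notation. The proof for static networks is in Section IV, and its extension to time-varying networks is in Section V. Section VI contains closing remarks.

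## II. Related Work

We begin with the existing proof of the theorem, then turn to algebraic proofs for other metrics and to the origins of the tools used here.

The proof in [1] interprets the terms of $\hat f_t$ as probabilities that a random walk avoids the leaders. The later survey [3] argues in the same way, through cases for the sample path followed by composition rules. We are not aware of a published proof by a different method. Section IV-C compares that argument with ours.

Proofs without random walks are known for metrics built from the *inverse* of a grounded or regularized Laplacian. Chen and Wei [4] use rank-one updates. Mackin and Patterson [5] and Li, Peng, Shan, Yi, and Zhang [6] interpolate between node sets and integrate a derivative, as we do. Mai and Abed [7] use M-matrix theory and a composition lemma to treat a bound on the cumulative error in directed networks. They also observe that their continuous relaxation has an entrywise nonnegative Hessian. These results do not concern the finite-time quantity $\hat f_t$, which is built from a matrix exponential.

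The closest precedent for our series is due to Friedland and Gaubert [8, Section 3]. They write an M-matrix as $cI-B$ with $B$ nonnegative and expand in powers of $B$. By classifying closed walks, they obtain sub- and supermodularity of traces of powers of principal submatrices. For Markov generators, the same shift is Jensen's uniformization [9].

The principle that a monotone gradient yields supermodularity is also standard; see Topkis [10] and the treatment of diminishing returns in [11]. Our contribution is to combine these tools in an extension of $\hat f_t$ whose gradient is monotone by inspection.

## III. System Model and Preliminaries

This section recalls the setting of [1] and the definition of supermodularity.

### A. System Model

The agents are the nodes $V=\{1,\dots,n\}$ of a directed graph. For $i\neq j$, node $i$ gives weight $W_{ij}\ge0$ to node $j$, with $W_{ij}=0$ if $(i,j)$ is not an edge. The strong connectivity assumed in [1] will not be needed. Nodes in the leader set $S\subseteq V$ have constant states, and each follower $i\notin S$ obeys
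$$
\dot x_i=\sum_{j\ne i}W_{ij}(x_j-x_i).
$$

Let $L$ be the Laplacian of the network without leaders, so that $L_{ij}=-W_{ij}$ for $i\ne j$ and $L_{ii}=\sum_{j\ne i}W_{ij}$. Let $L_S$ be obtained from $L$ by setting the rows indexed by $S$ to zero. Then
$$
\mathbf x(t)=P_t\,\mathbf x(0),\qquad P_t\triangleq e^{-L_St}.
$$
Since $L_S\mathbf 1=0$, every row of $P_t$ sums to one.

We write $M_{FF}$ for the principal submatrix of $M$ indexed by $F\subseteq V$. To *pad* such a submatrix is to extend it by zeros to an $n\times n$ matrix. The $v$-th unit vector is $e_v$, and inequalities between vectors are entrywise.

### B. Definition of the Convergence Error Bound

**Definition 1** ([1]). For $t\ge0$ and $1\le p<\infty$, the *convergence error bound* is
$$
\hat f_t(S)\triangleq\sum_{i\notin S}\Bigg[\sum_{j\notin S}(P_t)_{ij}^{\,p}+\Big(1-\sum_{j\in S}(P_t)_{ij}\Big)^{p}\Bigg].\tag{1}
$$

The name comes from [1, Theorem 1]. For $S\neq\emptyset$ and $1/p+1/q=1$, the distances from the states $x_i(t)$ to the convex hull of the leader states have $l^p$-norm at most $\|\mathbf x(0)\|_q\,\hat f_t(S)^{1/p}$. This fact is not used below. As in [1, Theorems 3 and 6], our results concern the bound (1).

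### C. Supermodular Functions

**Definition 2.** A function $f:2^V\to\mathbb R$ is *supermodular* if
$$
f(S)-f(S\cup\{v\})\ \ge\ f(T)-f(T\cup\{v\})
$$
whenever $S\subseteq T\subseteq V$ and $v\in V\setminus T$. It is *nonincreasing* if all of these differences are nonnegative.

## IV. Supermodularity in Static Networks

We first express (1) through a power series, and then differentiate it to prove the theorem.

### A. Power Series Representation of the Bound

Fix $c\ge\max_iL_{ii}$, so that $B\triangleq cI-L$ has nonnegative entries. For $z\in\mathbb R^n$, put $Z=\operatorname{diag}(z)$ and
$$
Q(z)\triangleq e^{-ct}e^{tZB}Z=e^{-ct}\sum_{k\ge0}\frac{t^k}{k!}(ZB)^kZ.\tag{2}
$$
Let $g$ range over the $n^2$ entries and the $n$ row sums of $Q$. By (2), *each $g$ is an everywhere convergent power series in $z$ with nonnegative coefficients.* Let $z^S\in\{0,1\}^n$ be the indicator vector of the follower set $V\setminus S$.

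**Lemma 1.** For every $S\subseteq V$,
$$
\hat f_t(S)=\sum_g g(z^S)^p.\tag{3}
$$

*Proof:* Let $F=V\setminus S$. The rows of $L_S$ outside $F$ vanish, so $L_S$ is block triangular and
$$
(P_t)_{FF}=e^{-tL_{FF}}=e^{-ct}e^{tB_{FF}}.
$$
At $z=z^S$, the matrix $(ZB)^kZ$ is $(B_{FF})^k$ padded with zeros. Hence $Q(z^S)$ is $(P_t)_{FF}$ padded with zeros. Since $1-\sum_{j\in S}(P_t)_{ij}=\sum_{j\in F}(P_t)_{ij}$, the quantities raised to the power $p$ in (1) are exactly the entries and row sums of $(P_t)_{FF}$. ∎

### B. Supermodularity of the Bound

**Theorem 1.** For any nonnegative weights, any $t\ge0$, and any real $p\ge1$, the function $\hat f_t$ is nonincreasing and supermodular on $2^V$.

*Proof:* If $v\notin S$, then $z^{S\cup\{v\}}=z^S-e_v$. By (3) and the chain rule,
$$
\hat f_t(S)-\hat f_t(S\cup\{v\})=\sum_g\int_0^1\Big(p\,g^{p-1}\,\frac{\partial g}{\partial z_v}\Big)(z^S-se_v)\,ds.\tag{4}
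$$
This is valid even where $g=0$, because $x^p$ is continuously differentiable on $[0,\infty)$; for $p=1$, read $g^0=1$.

The series $g$ and $\partial g/\partial z_v$ have nonnegative coefficients, so on $[0,1]^n$ they are nonnegative and nondecreasing in every coordinate. Since $p\ge1$, the same holds for $p\,g^{p-1}\,\partial g/\partial z_v$. If $S\subseteq T$ and $v\notin T$, then
$$
z^S-se_v\ \ge\ z^T-se_v\ \ge\ 0\qquad(0\le s\le1).
$$
Thus (4) is nonnegative, and it does not increase when $S$ is replaced by $T$. ∎

### C. Comparison with the Random Walk Proof

The proof in [1] rests on three auxiliary results:

1. The terms of (1) are probabilities for a random walk [1, Theorem 2].
2. Two families of such probabilities are supermodular. This is shown by decomposing events and comparing them for $S$, $S\cup\{v\}$, $T$, and $T\cup\{v\}$ [1, Lemma 4].
3. A nondecreasing convex function of a nonincreasing supermodular function is supermodular [1, Lemma 3]. This is quoted from the literature, and it requires the probabilities to be monotone in $S$.

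When written in full, the second step also needs the walks for the four leader sets to be placed on one probability space. Stopping a common discrete-time walk with transition matrix $e^{-L\delta}$ does not achieve this, because the matrix $e^{-L_S\delta}$ used in [1] depends on $S$ even in its follower entries. For two nodes joined by unit weights, its $(1,1)$ entry is $(1+e^{-2\delta})/2$ when $S=\emptyset$ and $e^{-\delta}$ when $S=\{2\}$. A continuous-time or uniformized walk supplies the coupling, after which all three steps remain.

In our proof, Lemma 1 takes the place of the first step and of the coupling. Formula (4) takes the place of the second and third steps and of the monotonicity check. The coefficients in (2) are sums of weights of walks, so the same positivity underlies both arguments. The saving is that we need only the signs of these coefficients, and never have to ask which sets a walk visits.

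## V. Supermodularity in Time-Varying Networks

The proof of Theorem 1 uses only identity (3) and the nonnegativity of the coefficients. Both survive matrix multiplication, which lets us handle switching topologies.

### A. Dynamic Topology Model

Suppose that $[0,t]$ is divided into finitely many intervals of lengths $\delta_1,\dots,\delta_r$. On the $m$-th interval, the network has constant nonnegative weights with Laplacian $L^{(m)}$. The number $r$, the lengths, and the weights may be random, with any joint law that does not depend on $S$. For a leader set $S$ that is fixed over time, the state transition matrix is
$$
P_t=e^{-L^{(r)}_S\delta_r}\cdots e^{-L^{(1)}_S\delta_1}.\tag{5}
$$
The bound $\hat f_t(S)$ is now the expectation of the right-hand side of (1). It is finite, since $P_t$ is stochastic and each bracket in (1) is therefore at most $2$. As the factors and lengths in (5) are arbitrary, this definition includes the one in [1, Section V-B].

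### B. Supermodularity of the Expected Bound

**Theorem 2.** In the model of Section V-A, for any real $p\ge1$, the function $\hat f_t$ is nonincreasing and supermodular on $2^V$.

*Proof:* Fix a realization of the topology. Let $Q_m$ be the series (2) formed from $L^{(m)}$ and $\delta_m$, and set $Q=Q_r\cdots Q_1$. The entries and row sums of $Q$ are again everywhere convergent power series with nonnegative coefficients.

For $F=V\setminus S$, the factors in (5) are block triangular of the same form, so $(P_t)_{FF}$ is the product of their $F\times F$ blocks. Hence $Q(z^S)$ is again $(P_t)_{FF}$ padded with zeros. The rows of $P_t$ still sum to one, so (3) holds for this realization, and the proof of Theorem 1 applies unchanged. Taking expectations preserves the inequalities of Definition 2. ∎

## VI. Conclusion

We gave a short proof of the theorem of Clark, Alomair, Bushnell, and Poovendran that their convergence error bound is supermodular in the leader set, for all nonnegative weights and all real $p\ge1$. After a diagonal shift of the Laplacian, the follower block of the transition matrix becomes a power series with nonnegative coefficients in the follower indicators. One derivative then gives both monotonicity and supermodularity, and a product of such series covers a fixed leader set under switching topologies. The continuous variables appear only in the proof, so the objective and the discrete selection algorithms of [1] are unaffected.
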